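\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sV}{\mathsf{V}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}

\title{Algorithms from Fluctuations:\\ Smoothed Analysis of Cryo-EM with Gaussian Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In cryo-electron microscopy one sees noisy projections of a molecule from unknown directions. If the molecule is flexible, then it also has a different shape in every image. We model the shape as a Gaussian vector with an unknown mean and an unknown full covariance matrix. Its coordinates are the total mass and $S$ spherical shells in Fourier space, each of band limit $N$. Existing guarantees for estimating such a covariance from projections assume that the viewing directions are known.

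We give a polynomial time algorithm for unknown, uniformly random directions, in a smoothed model. The mean is arbitrary, the covariance is perturbed by a random matrix of scale $\delta$, and the noise is Gaussian with known covariance and level $\sigma$. For fixed $\gamma>0$, if $N\ge4$ and $S\ge CN^{1+\gamma}$, the algorithm recovers the mean and the covariance to accuracy $\epsilon$, up to a common rotation or reflection, with $\poly(S,\sigma,1/\delta,1/\epsilon)$ images and time. The result extends to mixtures of a fixed number of Gaussians.

The main idea is that reweighting the images by their total mass simulates a constant number of moments of an experiment with an arbitrarily strong signal. We show that these few moments determine the local structure of that experiment at every pose, with polynomial conditioning. We then use Gaussianity to separate a change of shape from a change of pose.
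\end{abstract}

\section{Introduction}

We study a version of \emph{orbit recovery} in which the signal is itself random. There is
\begin{enumerate}
\item[(1)] an unknown Gaussian distribution $N(\mu,\Sigma)$ on a space of three-dimensional volumes,
\item[(2)] an action of $SO(3)$ on that space, and a linear map $\mathsf{S}$ that extracts a planar slice.
\end{enumerate}
An observation is $\mathsf{S}(g\cdot Z)+\text{noise}$, where the volume $Z\sim N(\mu,\Sigma)$ and the uniformly random rotation $g$ are hidden and are drawn afresh each time. We want to learn $\mu$ and $\Sigma$ up to one orthogonal change of coordinates in $\R^3$.

The problem comes from cryo-electron microscopy (cryo-EM). By the Fourier slice theorem, a projection image is a central slice of the Fourier transform of the molecule. Many molecules bend or vary in composition, so no two images show the same volume. This is called \emph{continuous heterogeneity}. A standard description of it is the covariance matrix of the volume, whose leading eigenvectors are the principal modes of variation.

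When the poses are known, estimating $\Sigma$ is a linear inverse problem. It was analyzed by Katsevich, Katsevich and Singer \cite{KKS} and by And\'en and Singer \cite{AS}. At high noise, however, the pose of an image cannot be estimated accurately. Yadgar, Lederman and Shkolnisky \cite{YLS} recently used the Gaussian model to refine the poses and the covariance together by local optimization. For cyclic shifts without projection, Landa and Shkolnisky \cite{LS} recover a low-rank covariance from unaligned samples. We know of no earlier guarantee for recovering $\Sigma$ from projections with unknown poses.

\subsection{The Method of Moments and Heterogeneity}

The theory for unknown poses has concentrated on rigid signals. Bandeira et al.\ \cite{BBK} related the sample complexity at high noise to the degrees of invariant polynomials. Liu and Moitra \cite{LM} asked for bounds that are efficient in the dimension as well. They gave a quasi-polynomial time algorithm for smoothed signals over $SO(3)$ without projection, extended it to several shells and to finite mixtures of rigid signals, and named the projected problem as the larger goal. More recently, Balanov et al.\ \cite{BBE} recovered a single rigid volume from the first three population moments of its projections, under conditions on the number of shells.

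Continuous heterogeneity raises three further questions.
\begin{enumerate}
\item[(1)] \textbf{Where can an algorithm start?} The fluctuation $Z-\mu$ acts like noise whose covariance is unknown and rotates with the molecule. It cannot be subtracted from the moments, so the equations used for rigid signals are not available.
\item[(2)] \textbf{Do boundedly many moments suffice, and are they stable?} The images follow a continuous mixture of non-spherical Gaussians, with one component for each pose. All of these components share the same random perturbation.
\item[(3)] \textbf{Can shape be distinguished from pose?} A fluctuation tangent to the orbit looks like a small rotation. Even perfect alignment of noiseless data would erase it, yet it is part of $\Sigma$.
\end{enumerate}

\subsection{Our Techniques}

We work in smoothed analysis and perturb the covariance matrix, as Ge, Huang and Kakade \cite{GHK} did for finite Gaussian mixtures.

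Every slice contains the origin of Fourier space. The value $Y$ there is the total mass, and it does not depend on the pose. Reweighting a Gaussian by $e^{\lambda Y}$ translates it by $\lambda b$, where $b=\Cov(Z,Y)$. So the moments of the data give us the moments of an experiment on the volume $b+\xi Z$, for any $\xi$. As $\xi\to0$, the volume $b$ acts as a rigid \emph{marker} attached to the molecule. This answers the first question.

For the second question we view $b$ as a map from the sphere to $\R^S$. We show that after smoothing, every function on the sphere of degree at most $N$ is a constant-degree polynomial in $b$, with polynomially bounded coefficients. The proof builds on an idea from \cite{LM}: an exponentially small lower bound on a determinant controls most singular values, and fresh randomness can repair the rest. We iterate this idea with a log-determinant potential, so that it applies as soon as one well-conditioned input is known. The spanning property lets us recover $b$ with only a polynomial loss in accuracy. Combined with a Newton iteration on the Chebyshev recurrence, it also lets us replace any smooth test function by a polynomial of constant degree. We can therefore examine the expansion in $\xi$ near any single pose.

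For the third question we use the first two correction terms in this expansion. A tangential fluctuation makes the marker report a slightly wrong pose. The variances of the other coordinates depend on the pose, so these coordinates then look slightly non-Gaussian. The cubic and quartic corrections determine the tangential fluctuation through linear systems of constant size.

\subsection{Our Results}

\begin{theorem}[informal]
Fix $\gamma>0$ and $k\ge1$. Consider volumes consisting of a value at the origin and $S\ge CN^{1+\gamma}$ shells of band limit $N\ge4$. Suppose that the volume is drawn from a mixture of $k$ Gaussians with weights at least $w_{\min}$, arbitrary bounded means, and bounded, $\delta$-smoothed covariances. Suppose that the poses are uniform and that the noise is Gaussian, with known covariance and level $\sigma$. Then $\poly(S,\sigma,1/\delta,1/w_{\min},1/\epsilon)$ images and time suffice to recover every weight, mean and covariance to accuracy $\epsilon$ with probability $0.9$, up to one element of $O(3)$ for each Gaussian.
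\end{theorem}

The full statement is Theorem~\ref{thm:main}. There is no rank assumption on the covariances. The means are not perturbed, so they may be symmetric or even zero. The degree of the polynomial depends on $\gamma$ and $k$, and we have not tried to make it small.

\subsection{Relations to Cryo-Electron Tomography}

In the model of \cite{LM} the whole rotated volume is observed. Our algorithm needs only one central slice from each sample. It therefore also applies to whole volumes, and to tomographic data with any tilt range, again with recovery up to $O(3)$. Our theorem does not contain those of \cite{LM}, which allow a single shell and concern exactly rigid signals.

\subsection{Paper Organization}

Section~\ref{sec:setup} defines the model. Section~\ref{sec:tilt} introduces the moments that we use. Section~\ref{sec:alg} describes the algorithm and derives the theorem for one Gaussian from three lemmas, which are proved in Sections~\ref{sec:marker} and~\ref{sec:local}. Section~\ref{sec:mix} treats mixtures, and Section~\ref{sec:disc} discusses what remains open.

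\section{Preliminaries}\label{sec:setup}

\subsection{Spherical Harmonics}

Integrals and $L^2$ norms on the sphere $\Sp$ use the uniform probability measure. Let $\cH_l$ be the space of real spherical harmonics of degree $l$, and let $\cP_L=\cH_0\oplus\dots\oplus\cH_L$. We write $P_l$ for the Legendre polynomials, and $T_j,U_j$ for the Chebyshev polynomials of the first and second kind. The following facts are standard \cite{DX}.

\begin{fact}\label{fact:sph}
\begin{enumerate}
\item $\cP_L$ consists of the restrictions to $\Sp$ of polynomials of degree at most $L$. It has dimension $(L+1)^2$. Each $\cH_l$ is an irreducible representation of $SO(3)$.
\item The orthogonal projection onto $\cH_l$ has kernel $(2l+1)P_l(\omega\cdot\omega')$. Hence the projection onto $\cP_L$ has kernel $K_L(\omega\cdot\omega')$, where $K_L=\sum_{l\le L}(2l+1)P_l$. On $[-1,1]$ we have $|K_L|\le(L+1)^2$, so the Chebyshev coefficients of $K_L$ are at most $2(L+1)^2$ in magnitude.
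\item If $h\in\cP_L$, then $h$ and its derivatives of any fixed order are bounded pointwise by $\poly(L)\|h\|_2$.
\item There is an explicit quadrature rule with $O(N^2)$ nodes and positive weights that is exact on $\cP_{2N}$.
\end{enumerate}
\end{fact}

\subsection{Problem Formulation}

A \emph{volume} is an element $z=(z_0,z_1,\dots,z_S)$ of $V=\R\oplus\cP_N^{\,S}$, a Euclidean space of dimension $n=1+S(N+1)^2$. The number $z_0$ is the value at the origin of Fourier space, and $z_s$ is the function on the $s$th shell. The values are real because we use the Hartley form of the Fourier transform, which obeys the same slice theorem. We write $z(\omega)=(z_1(\omega),\dots,z_S(\omega))\in\R^S$. An element $O\in O(3)$ acts by the orthogonal map $\rho(O)$ that fixes $z_0$ and sends $z(\omega)$ to $z(O^{-1}\omega)$.

The \emph{clean image} of $z$ in the pose $g\in SO(3)$ consists of $z_0$ and the function
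\[
\vartheta\mapsto z\big(g(\cos\vartheta,\sin\vartheta,0)^\top\big),
\]
recorded by its $S(2N+1)$ real Fourier coefficients. To generate an \emph{observation}, draw $Z$ from $\sum_{i\le k}w_iN(\mu_i,\Sigma_i)$, draw $g$ from the Haar measure, and add independent noise $N(0,\Xi)$ to the clean image. The matrix $\Xi$ is known and satisfies $\Xi\preceq\sigma^2I$, where $\sigma\ge1$. Applying some $\rho(O)$ to one of the Gaussians does not change the law of the observations. So each Gaussian can be recovered only up to $O(3)$.

\begin{definition}
Let $0<\delta\le1$. A covariance matrix is \emph{$\delta$-smoothed} if
\[
\Sigma=\Sigma^0+\delta\,(G+3\sqrt n\,I),
\]
where $0\preceq\Sigma^0\preceq I$ is arbitrary and $G=(G'+G'^\top)/\sqrt2$ for a matrix $G'$ of independent standard Gaussians.
\end{definition}

In every orthonormal basis, the entries of $G$ on and above the diagonal are independent, and those above it are standard Gaussians. We have $\|G\|\le3\sqrt n$ except with probability $2e^{-n/4}$ \cite{DS}, and in that case $0\preceq\Sigma\preceq7\sqrt n\,I$. We count the exceptional event as a failure once, and use this bound freely from now on.

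\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1]$ and $k\ge1$ there is a constant $C$ with the following property. Let $N\ge4$ and $S\ge CN^{1+\gamma}$. Let the weights $w_i\ge w_{\min}$ and the means $\mu_i\in V$, $\|\mu_i\|\le1$, be arbitrary, and let $\Sigma_1,\dots,\Sigma_k$ then be $\delta$-smoothed independently. For $\epsilon\in(0,1)$ there is an algorithm that uses
\[
\Big(\frac{S\sigma}{\delta\,w_{\min}\,\epsilon}\Big)^{C}
\]
observations and arithmetic operations, and outputs triples $(\widehat w_i,\widehat\mu_i,\widehat\Sigma_i)$. With probability at least $0.9$ over the smoothing, the observations and the algorithm, there are $O_1,\dots,O_k\in O(3)$ such that, after relabeling,
\[
|\widehat w_i-w_i|+\|\widehat\mu_i-\rho(O_i)\mu_i\|+\|\widehat\Sigma_i-\rho(O_i)\Sigma_i\rho(O_i)^\top\|_F\le\epsilon\qquad\text{for all }i .
\]
\end{theorem}

\paragraph{Conventions.} Constants may depend on $\gamma$ and $k$. The letter $\kappa$ denotes a bound of the form $(S\sigma/(\delta w_{\min}))^{O(1)}$, which may grow from one occurrence to the next. It never depends on the accuracy parameters $\epsilon$ and $\eta$. The norm of a polynomial on $\R^S$ or $\R^{2S}$ is the Euclidean norm of its coefficients. A \emph{$\delta$-perturbation} of a point is that point plus $N(0,\delta^2I)$. We fix
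\[
J=\lceil4/\gamma\rceil,\qquad t=2J,\qquad L=tN,\qquad D=(L+1)^2 .
\]

\section{Tilted Moments}\label{sec:tilt}

Until Section~\ref{sec:mix} there is one Gaussian, $Z\sim N(\mu,\Sigma)$. Put $Y=Z_0$ and define the \emph{marker} $b\in\cP_N^{\,S}$ by
\[
b(\omega)=\Cov(Z(\omega),Y).
\]
The marker is the off-diagonal part of the first row of $\Sigma$. It is therefore a $\delta$-perturbation of a fixed point, and it is independent of the other entries of $\Sigma$. Apart from $\E Y$ and $\Var Y$, the remaining unknowns are the functions
\[
\mu_s(\omega)=\E Z_s(\omega),\qquad \Sigma_{ss'}(\omega,\omega')=\Cov(Z_s(\omega),Z_{s'}(\omega')).
\]

As in Kam's method \cite{Kam}, we look at two rays of each image. Let $m=(\omega,\omega')$ be uniform on $M=\Sp\times\Sp$ and independent of $Z$. Define the vectors in $\R^{2S}$
\[
B(m)=(b(\omega),b(\omega')),\qquad \zeta=(Z(\omega),Z(\omega')).
\]

\begin{definition}
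The \emph{tilted moments of order $d$} are the coefficients of the polynomials
\[
\xi\mapsto\E\big[(\omega\cdot\omega')^e\,f(B(m)+\xi\zeta)\big],
\]
where $e\in\{0,1\}$ and $f$ is a monomial on $\R^{2S}$ of degree at most $d$.
\end{definition}

\begin{lemma}\label{lem:tilt}
For constant $d$, the tilted moments of order $d$, and also $\E Y$ and $\Var Y$, can be estimated to error $\eta$ with probability $0.95$, using $\poly(\kappa/\eta)$ observations and time.
\end{lemma}

\begin{proof}
Draw $\vartheta\in[0,\pi]$ with density $\frac12\sin\vartheta$. The directions at angles $0$ and $\vartheta$ in a uniformly random pose are independent uniform points of $\Sp$, with inner product $\cos\vartheta$. So $(\omega\cdot\omega')^eY^jf(\zeta)$ can be written as a known polynomial $F_\vartheta$ of the clean image. The polynomial $\exp(-\frac12\nabla^\top\Xi\nabla)F_\vartheta$, evaluated at the observation, has the same mean. For bounded $j$ its variance is at most $\kappa$. By Chebyshev's inequality and a union bound, we can estimate all the numbers
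\begin{equation}\label{eq:raw}
\E\big[(\omega\cdot\omega')^e\,Y^jf(\zeta)\big].
\end{equation}
Conditionally on $m$, the pair $(Y,\zeta)$ is Gaussian and $\Cov(\zeta,Y)=B(m)$. The classical tilting formula gives
\begin{equation}\label{eq:tilt}
\E\big[(\omega\cdot\omega')^e\,e^{\lambda Y}f(\zeta)\big]=\E[e^{\lambda Y}]\cdot\E\big[(\omega\cdot\omega')^e f(\zeta+\lambda B(m))\big].
\end{equation}
The last factor is a polynomial in $\lambda$ of degree at most $d$. We obtain it from \eqref{eq:raw} by dividing power series up to order $d$. The denominator has constant term $1$, so errors grow by at most $\kappa$. Since $f$ is homogeneous, the coefficient of $\lambda^{\deg f-j}$ in this polynomial is the required coefficient of $\xi^j$.
\end{proof}

\section{Algorithm}\label{sec:alg}

\subsection{Algorithm Overview}

The algorithm has two phases. The first uses only the coefficients of $\xi^0$, which are moments of the rigid volume $b$. It recovers $b$, and in doing so it fixes the coordinate frame. The second uses the coefficients of $\xi^0,\dots,\xi^6$ to evaluate $\mu_s$ and $\Sigma_{ss'}$ at one pair of points at a time.

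\subsection{Formal Algorithm Description}

Let $d\ge3t$ be a constant at least as large as the one in Lemma~\ref{lem:smooth}. The two subroutines are given in full in Sections~\ref{sec:learnb} and~\ref{sec:finish}.

\medskip\noindent\textsc{Gaussian Reconstruction}
\begin{enumerate}
\item Estimate $\E Y$, $\Var Y$ and the tilted moments of order $d$ to error $\eta=(\epsilon/\kappa)^{14}$.
\item Run \textsc{Learn the Marker} to obtain $\widehat b$.
\item Apply a fresh Haar random element of $O(3)$ to the quadrature nodes of Fact~\ref{fact:sph}. Call the resulting nodes $a_1,\dots,a_R$.
\item For all $i,j\le R$ and $s,s'\le S$, run \textsc{Local Reconstruction} to estimate $\mu_s(a_i)$ and $\Sigma_{ss'}(a_i,a_j)$.
\item Convert these values to spherical harmonic coefficients by quadrature. Output them together with $\widehat b$ and the estimates of $\E Y$ and $\Var Y$.
\end{enumerate}

\subsection{Analysis of the Algorithm}

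\begin{definition}
The marker $b$ is \emph{spanning} if $\|b\|\le\kappa$ and every $h\in\cP_L$ equals $f\circ b$ for some homogeneous polynomial $f$ of degree $t$ with $\|f\|\le\kappa\|h\|_2$.
\end{definition}

\begin{lemma}\label{lem:span}
With probability at least $1-1/(100k)$ over the smoothing, $b$ is spanning.
\end{lemma}

\begin{lemma}\label{lem:marker}
Suppose that $b$ is spanning and that the tilted moments are given to error $\eta\le1/\kappa$. Then \textsc{Learn the Marker} returns $\widehat b\in\cP_N^{\,S}$ with $\|\widehat b-\rho(O)b\|\le\kappa\eta$ for some $O\in O(3)$.
\end{lemma}

In Section~\ref{sec:regular} we define what it means for $\Sigma$ to be \emph{regular} at $(\omega_0,\omega_0',s,s')$. This property is preserved when one element of $O(3)$ is applied to $\Sigma$, $\omega_0$ and $\omega_0'$ together.

\begin{lemma}\label{lem:local}
Fix $\omega_0,\omega_0'\in\Sp$ and $s,s'\le S$.
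\begin{enumerate}
\item With probability at least $1-1/(100kR^2S^2)$ over the smoothing, $\Sigma$ is regular at $(\omega_0,\omega_0',s,s')$.
\item Suppose that this holds and that $b$ is spanning. Given any estimates of $b$ and of the tilted moments with error $\eta\le1/\kappa$, \textsc{Local Reconstruction} returns $\mu_s(\omega_0)$ and $\Sigma_{ss'}(\omega_0,\omega_0')$ with error at most $\kappa\eta^{1/14}$.
\end{enumerate}
\end{lemma}

Both subroutines consist of linear algebra in dimension $S^{O(1)}$, carried out to inverse polynomial accuracy.

\begin{proof}[Proof of Theorem~\ref{thm:main} for $k=1$]
By Lemmas~\ref{lem:tilt}, \ref{lem:span} and~\ref{lem:marker}, Step 2 recovers the marker of $\rho(O)Z$ to error $\kappa\eta$, for some $O\in O(3)$. The volumes $Z$ and $\rho(O)Z$ have the same tilted moments, so we may take $\rho(O)Z$ as the target.

The matrix $O$ depends on the smoothing. However, the fresh randomness in Step 3 makes the points $O^{-1}a_i$ independent of the smoothing. By Lemma~\ref{lem:local} and a union bound, with probability $1-1/(100k)$ all the values in Step 4 have error at most $\kappa\eta^{1/14}$. The quadrature in Step 5 is exact on the true values and increases errors by at most $\kappa$. Our choice of $\eta$ makes the final error at most $\epsilon$.

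For large $C$ we have $2e^{-n/4}\le1/(100k)$. The total failure probability is then at most $0.05+3/(100k)$.
\end{proof}

\section{Analysis of \textsc{Learn the Marker}}\label{sec:marker}

\subsection{Bounding the Smallest Singular Value}

The next lemma turns one well-conditioned input into a smoothed bound. Here $\sigma_D$ denotes the $D$th largest singular value.

\begin{lemma}\label{lem:amp}
Let $A(z)$ be a matrix with $D\ge2$ rows whose entries are homogeneous polynomials of degree $t$. Suppose that $\sigma_D(A(z^*))\ge\alpha>0$ for some unit vector $z^*$. Let $p\in(0,1)$ and put
\[
r=J\big\lceil(10J+8)D^{1/J}\big\rceil,\qquad\theta=\min\Big\{\frac1D,\ \alpha\Big(\frac{\delta p}{8r}\Big)^t\Big\}.
\]
Let $A_1,\dots,A_r$ be the values of $A$ at independent $\delta$-perturbations of arbitrary points. With probability at least $1-p$, either $\|A_i\|>1$ for some $i$, or
\[
\sum_iA_iA_i^\top\succeq\tfrac12\theta^{5J}I .
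\]
\end{lemma}

\begin{proof}
Start from $H=\frac12\theta^{5J}I$ and add the matrices $A_iA_i^\top$ one at a time, in $J$ phases of $r/J$ rounds each.

Consider a round of phase $j$. Let $h$ be the current number of eigenvalues of $H$ below $\theta^{5j}$, and suppose that $h\ge1$. Let the columns of $U$ be corresponding orthonormal eigenvectors. All $h$ singular values of $U^\top A(z^*)$ are at least $\alpha$. Let the columns of $E$ be its right singular vectors. Then $\det(U^\top A(z)E)$ is a homogeneous polynomial of degree $th$, with magnitude at least $\alpha^h$ at $z^*$. It is determined by the earlier rounds. By Lemma~\ref{lem:anti}, with conditional probability at least $1-p/r$ the matrix $F=A_iE$ satisfies
\[
|\det(U^\top F)|\ge\theta^h .
\]
Assume that this holds in every round, and that $\|A_i\|\le1$ for all $i$.

In phase $j$ put $\tau=\theta^{5j-4}$ and use the potential $\Phi(H)=\log\det(I+\tau H^{-1})$. It is nonnegative, and it decreases when $H$ increases. Since $A_iA_i^\top\succeq FF^\top$, the round lowers the potential by at least
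\begin{align*}
\Phi(H)-\Phi(H+FF^\top)&=\log\det(I+F^\top H^{-1}F)-\log\det\big(I+F^\top(H+\tau I)^{-1}F\big)\\
&\ge h\log\frac{\theta^2}{\theta^{5j}}-h\log\frac2\tau\ \ge\ h\log\frac1\theta .
\end{align*}
Here we used $H^{-1}\succeq\theta^{-5j}UU^\top$, $\|F\|\le1$ and $\theta\le\frac12$.

Let $h_j$ be the number of eigenvalues below $\theta^{5j}$ at the end of phase $j$, with $h_0=D$. If $h_{j-1}=0$ then $h_j=0$, so suppose that $h_{j-1}\ge1$. At the start of phase $j$, each eigenvalue that is at least $\theta^{5j-5}$ contributes at most $\theta\le1/D$ to $\Phi$. Each of the other $h_{j-1}$ eigenvalues contributes at most $\log(1+2\theta^{-5J})$. The potential therefore starts below $(5J+4)h_{j-1}\log(1/\theta)$. Every round of the phase has $h\ge h_j$, so
\[
(r/J)\,h_j\le(5J+4)\,h_{j-1},\qquad\text{and hence}\qquad h_j\le\frac{h_{j-1}}{2D^{1/J}} .
\]
It follows that $h_J=0$. The final matrix satisfies $H\succeq\theta^{5J}I$, and subtracting its initial value proves the lemma.
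\end{proof}

\subsection{A Well-Conditioned Input}

For a list $z$ of functions in $\cP_N$, let $A(z)$ be the matrix whose columns are all products of $t$ members of the list, with repetition allowed, written in an orthonormal basis of $\cP_L$.

\begin{lemma}\label{lem:witness}
There is a list $z^*$ of $O(N^{1+1/J}\log N)$ functions, with total norm $1$, such that $\sigma_D(A(z^*))\ge N^{-O(1)}$.
\end{lemma}

\begin{proof}
Let $q=\lceil(N+1)^{1/J}\rceil$. Let $\mathcal I$ be the set of integers in $[0,N]$ of the form $cq^i$ or $N-cq^i$, with $0\le c<q$ and $0\le i<J$. Every integer $l\in[0,L]$ is a sum of exactly $t=2J$ elements of $\mathcal I$. For $l\le JN$, use $\lfloor l/N\rfloor$ copies of $N$, the $J$ terms of the base $q$ expansion of the remainder, and zeros. For larger $l$, represent $L-l$ in this way and replace each term $j$ by $N-j$.

For $g\in SO(3)$ put $\psi_g(\omega)=\omega\cdot g(1,\sqrt{-1},0)^\top$. The function $\operatorname{Re}\psi_g^l$ lies in $\cH_l$, and its squared norm is $\Omega((l+1)^{-1/2})$. For Haar random $g$, its normalization is a unit vector in $\cH_l$ with second moment matrix $I/(2l+1)$, by irreducibility.

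We use the matrix Chernoff bound \cite{Tro}. It says that if independent positive semidefinite $h\times h$ matrices have norm at most $1$, and their sum has mean $\lambda I$, then their sum is at least $\lambda I/2$ except with probability $he^{-\lambda/8}$. By a union bound over $l$, there is a set $\mathcal G$ of $O(L\log L)$ rotations such that every unit vector in $\cP_L$ is a combination of the functions $\operatorname{Re}\psi_g^l$, for $g\in\mathcal G$ and $l\le L$, with coefficients $N^{O(1)}$.

Let the list consist of $\operatorname{Re}\psi_g^j$ and $\operatorname{Im}\psi_g^j$ for $g\in\mathcal G$ and $j\in\mathcal I$. Each $\operatorname{Re}\psi_g^l$ is a signed sum of at most $2^t$ products of $t$ members of the list. So $A$ has a right inverse of norm $N^{O(1)}$ at this list. Rescaling the list to norm $1$ costs another factor $N^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
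Take $r=O(N^{2/J})$ disjoint groups of shells, each as long as the list in Lemma~\ref{lem:witness}. This uses $O(N^{1+3/J}\log N)\le CN^{1+\gamma}$ shells. The restrictions of $b$ to the groups are independent $\delta$-perturbations. Since $\|b\|\le\kappa$, the matrix $A$ has norm at most $\kappa$ at each of them. Apply Lemma~\ref{lem:amp} to $A/\kappa$ with $p=1/(100k)$. It shows that the map $f\mapsto f\circ b$, from homogeneous polynomials of degree $t$ to $\cP_L$, has $D$th singular value at least $1/\kappa$.
\end{proof}

\subsection{Completing the Analysis of \textsc{Learn the Marker}}\label{sec:learnb}

In the following procedure, a polynomial inside an expectation is evaluated at $b(\omega)$ unless stated otherwise. Every expectation is a linear combination of tilted moments of order $3t$.

\medskip\noindent\textsc{Learn the Marker}
\begin{enumerate}
\item Form the matrix $(\E[ff'])$ indexed by monomials $f,f'$ of degree $t$ on $\R^S$. Divide each of its top $D$ eigenvectors by the square root of its eigenvalue. This gives polynomials $f_1,\dots,f_D$.
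\item Form the matrix $\big(3\E[(\omega\cdot\omega')f_i(b(\omega))f_j(b(\omega'))]\big)_{ij}$. Its top three eigenvectors give three combinations of the $f_i$. Divide them by $\sqrt3$ to get a polynomial map $p:\R^S\to\R^3$.
\item For each quadrature node $a$, form $X_a=(\E[(a\cdot p)f_if_j])_{ij}$, and rescale it to norm $1$ if its norm exceeds $1$. Estimate $b_s(a)$ by
\begin{equation}\label{eq:bs}
\sum_{i,j}\E[x_sf_i]\;\big(K_N(X_a)\big)_{ij}\;\E[f_j].
\end{equation}
\item Obtain $\widehat b$ from these values by quadrature.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:marker}]
First suppose that the moments are exact. Since $b$ is spanning, the matrix in Step 1 has rank $D$, and its nonzero eigenvalues are at least $1/\kappa$. The functions $f_i\circ b$ are an orthonormal basis of $\cP_L$. In this basis, the matrix in Step 2 is the projection onto $\cH_1$. Hence $p(b(\omega))=O\omega$ for some $O\in O(3)$. Replacing $b$ by $\rho(O)b$, we may assume that $p(b(\omega))=\omega$.

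The matrix $X_a$ represents multiplication by $a\cdot\omega$ followed by projection onto $\cP_L$. It is a symmetric contraction. The vector $(\E f_j)_j$ represents the constant function $1$. Since $N\le L$, the projection has no effect when $K_N(X_a)$ is applied to this vector, and the result represents $K_N(a\cdot\omega)$. So \eqref{eq:bs} equals $\int b_s(\omega)K_N(a\cdot\omega)\,d\omega=b_s(a)$.

Now let the moments have error $\eta$. The computed $f_i$ have norm at most $\kappa$, and the true Gram matrix of the $f_i\circ b$ is within $\kappa\eta$ of the identity. These functions are therefore within $\kappa\eta$ of an exact orthonormal basis of $\cP_L$. The matrix in Step 2 is within $\kappa\eta$ of the projection onto $\cH_1$ in that basis. This projection has spectral gap $1$, so $p\circ b$ is within $\kappa\eta$ of $O\omega$ for some $O\in O(3)$. All inputs to \eqref{eq:bs} thus have error at most $\kappa\eta$.

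Finally, let $X,X'$ be symmetric contractions. The differences $\Delta_j=T_j(X)-T_j(X')$ satisfy
\[
\Delta_{j+1}=2X\Delta_j-\Delta_{j-1}+2(X-X')T_j(X').
\]
Since $\|U_i(X)\|\le i+1$, solving this recurrence gives $\|\Delta_j\|\le2j^2\|X-X'\|$. By Fact~\ref{fact:sph}, the error in $K_N(X_a)$ is at most $\kappa\eta$, and the same then holds for $\widehat b$.
\end{proof}

\section{Analysis of \textsc{Local Reconstruction}}\label{sec:local}

Throughout this section $b$ is spanning. In particular there is a polynomial map $p$ with $p(b(\omega))=\omega$, so $b$ and $B$ are embeddings. A function \emph{vanishes to order $r$} at a point if all its derivatives of order less than $r$ are zero there. Its \emph{$r$-jet} is the list of its derivatives of order at most $r$.

\subsection{From Moments to Smooth Test Functions}

For a smooth function $\varphi$ defined near $B(M)\subset\R^{2S}$, put
\[
\Lambda_j(\varphi)=\sum_{|\alpha|=j}\int_M\frac{\E[\zeta^\alpha\mid m]}{\alpha!}\,\partial^\alpha\varphi(B(m))\,dm .
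\]
This is the coefficient of $\xi^j$ in the formal expansion of $\E\,\varphi(B(m)+\xi\zeta)$. When $\varphi$ is a monomial, it is a tilted moment.

\begin{definition}
A functional is \emph{admissible} if it has the form
\[
\Lambda(\varphi)=\sum_{|\alpha|\le6}\int_Mc_\alpha(m)\,\partial^\alpha\varphi(B(m))\,dm,\qquad c_\alpha\in\cP_{6N}\otimes\cP_{6N}.
\]
It is \emph{bounded} if $\sum_\alpha\|c_\alpha\|_2^2\le\kappa$. We write $\|\varphi\|_*=\max_{|\alpha|\le6}\max_m|\partial^\alpha\varphi(B(m))|$.
\end{definition}

The functionals $\Lambda_0,\dots,\Lambda_6$ are admissible and bounded. The next lemma says that a constant number of moments controls them on every test function, however narrow its support.

\begin{lemma}\label{lem:smooth}
There is a constant $d$, depending only on $t$, with the following property. If $\Lambda$ is admissible and $|\Lambda(f)|\le\eta$ for all monomials $f$ of degree at most $d$, then $|\Lambda(\varphi)|\le\kappa\eta\|\varphi\|_*$ for all smooth $\varphi$.
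\end{lemma}

\begin{proof}
Call a polynomial \emph{tame} if its degree is bounded in terms of $t$ and its norm is at most $\kappa$. For functions defined near $b(\Sp)$, write $F\equiv_rF'$ if $F-F'$ vanishes to order $r$ at every point of $b(\Sp)$. We use the same notation on $B(M)$. An admissible functional takes equal values on functions with $F\equiv_7F'$.

\emph{Step 1: a retraction.} Take a tame map $p:\R^S\to\R^3$ with $p(b(\omega))=\omega$. Replacing $p$ by $p(3-|p|^2)/2$ preserves these properties, and it replaces $1-|p|^2$ by $(1-|p|^2)^2(4-|p|^2)/4$. After three such replacements, $|p|^2\equiv_81$. Then $\pi=p/|p|$ maps a neighborhood of $b(\Sp)$ to $\Sp$, and $\pi\equiv_8p$. For $\mathbf x=(x,x')$ put $\Pi(\mathbf x)=(\pi(x),\pi(x'))$. Note that $\Pi(B(m))=m$.

\emph{Step 2: Taylor expansion.} Expand $\varphi(\mathbf x)$ to degree $6$ around the point $B(\Pi(\mathbf x))$. The remainder vanishes to order $7$ on $B(M)$. Multiplying out the powers of $\mathbf x-B(\Pi(\mathbf x))$ gives
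\[
\varphi\equiv_7\sum_{|\beta|\le6}h_\beta(\Pi(\mathbf x))\,\mathbf x^\beta ,
\]
where the $h_\beta$ are smooth functions on $M$ with $|h_\beta|\le\kappa\|\varphi\|_*$.

\emph{Step 3: only low frequencies matter.} We claim that for some $L'=O(N)$ and some $\phi_\beta\in\cP_{L'}\otimes\cP_{L'}$,
\begin{equation}\label{eq:low}
\Lambda\big(h(\Pi(\mathbf x))\mathbf x^\beta\big)=\int_Mh\,\phi_\beta\,dm\qquad\text{for all smooth }h .
\end{equation}
Extend $h$ to be homogeneous of degree zero in each of its two arguments, so that $h(\Pi(\mathbf x))=h(p(x),p(x'))$. By the chain rule, the left side of \eqref{eq:low} is a sum of integrals of Euclidean derivatives of $h$ of order at most $6$. Each is multiplied by some $c_\alpha$ and by a polynomial of bounded degree in $B(m)$. These multipliers have degree $O(N)$ in each of $\omega$ and $\omega'$.

On the sphere, the derivative $\partial_i$ of a function that is homogeneous of degree $j$ is given by $\nabla_i+j\omega_i$, where $\nabla$ is the tangential gradient. The adjoint of $\nabla_i$ is $-\nabla_i+2\omega_i$, which raises the degree by at most one. Integration by parts now proves \eqref{eq:low}.

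We may therefore replace $h_\beta$ by its projection
\[
\iint h_\beta(a,a')\,K_{L'}(a\cdot\omega)K_{L'}(a'\cdot\omega')\,da\,da' .
\]
Expand $K_{L'}$ in Chebyshev polynomials and use $\pi\equiv_8p$. It remains to prove that
\begin{equation}\label{eq:cheb}
\big|\Lambda\big(T_i(a\cdot p(x))\,T_j(a'\cdot p(x'))\,\mathbf x^\beta\big)\big|\le\kappa\eta
\end{equation}
for all unit vectors $a,a'$ and all $i,j\le L'$.

\emph{Step 4: lowering the degree.} Fix $a$ and put $q=a\cdot p$. We construct tame polynomials $f_j\equiv_8T_j(q)$ for all $j\le L'$, with $f_0=1$ and $f_1=q$.

The spanning property gives tame $f_j\equiv_1T_j(q)$ for $j\le N$. The identities $T_{2j}=2T_j^2-1$ and $T_{2j+1}=2T_jT_{j+1}-T_1$ double the range of $j$, and a bounded number of doublings reaches $L'$.

Now suppose that $f_j\equiv_rT_j(q)$ for all $j\le L'$. The residuals $e_j=f_{j+1}-2qf_j+f_{j-1}$ are tame and satisfy $e_j\equiv_r0$. Solving the recurrence gives the polynomial identity
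\[
f_j-T_j(q)=\sum_{i=1}^{j-1}U_{j-1-i}(q)\,e_i .
\]
Each $U_i$ is a combination of $T_0,\dots,T_i$ with coefficients in $\{0,1,2\}$. Let $\widetilde U_i$ be the same combination of $f_0,\dots,f_i$, so that $\widetilde U_i\equiv_rU_i(q)$. Then
\[
f_j-\sum_{i=1}^{j-1}\widetilde U_{j-1-i}\,e_i\ \equiv_{2r}\ T_j(q),
\]
and the left side is tame. Three such rounds take $r$ from $1$ to $8$.

The argument of $\Lambda$ in \eqref{eq:cheb} can thus be replaced by a tame polynomial. Taking $d$ to bound its degree proves \eqref{eq:cheb}.
\end{proof}

\subsection{Smoothing Prevents Degeneracy}\label{sec:regular}

Fix $m_0=(\omega_0,\omega_0')$ and shells $s,s'$. We single out eight linear functions of the two rays. The first four are
\[
\sT(x,x')=(x_s,\,x_{s+1},\,x'_{s'},\,x'_{s'+1}),
\]
with indices taken modulo $S$. They will be used to read the pose from the marker.

The other four are chosen so that they barely see the marker near $m_0$. Parametrize $\Sp$ near $\omega_0$ by orthogonal projection onto the tangent plane. Let $\mathcal J$ be the $15\times17$ matrix whose columns are the $4$-jets of $b_1,\dots,b_{17}$ at $\omega_0$, with a rotation invariant norm on jets. Define $\mathcal J'$ in the same way from $b_{18},\dots,b_{34}$ at $\omega_0'$. When both have rank $15$, choose orthonormal bases $v_1,v_2$ of $\ker\mathcal J$ and $v_3,v_4$ of $\ker\mathcal J'$. View them as four orthonormal vectors in $\R^S$, and put
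\[
\sV(x,x')=(v_1\cdot x,\ v_2\cdot x,\ v_3\cdot x',\ v_4\cdot x').
\]
By construction, $\sV B(m)$ vanishes to order $5$ at $m_0$.

Finally, let $\partial_1,\dots,\partial_4$ be an orthonormal basis of the tangent space of $M$ at $m_0$. Define quadratic forms in $u\in\R^4$ by
\[
q_a(u)=\tfrac12\,\partial_a\Var(u\cdot\sV\zeta\mid m)\big|_{m=m_0},\qquad a=1,\dots,4 .
\]

\begin{definition}
The matrix $\Sigma$ is \emph{regular} at $(\omega_0,\omega_0',s,s')$ if the following hold.
\begin{enumerate}
\item[(R1)] The differential of $\sT\circ B$ at $m_0$ has an inverse of norm at most $\kappa$.
\item[(R2)] The matrices $\mathcal J$ and $\mathcal J'$ have right inverses of norm at most $\kappa$.
\item[(R3)] The maps $(\ell_1,\dots,\ell_4)\mapsto\sum_a\ell_aq_a$, on quadruples of linear forms, and $W\mapsto\sum_{a,a'}W_{aa'}q_aq_{a'}$, on symmetric matrices, have left inverses of norm at most $\kappa$.
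\end{enumerate}
\end{definition}

Up to the value of $\kappa$, condition (R3) is unchanged by an orthogonal change of the variables $u$. The same is true if the $q_a$ are recombined by a matrix which, along with its inverse, has norm at most $\kappa$. In particular the choices of bases above do not matter.

\begin{proof}[Proof of Lemma~\ref{lem:local}, part 1]
All the matrices involved have constant size and entries at most $\kappa$. So it is enough to bound one maximal minor of each from below by $1/\kappa$. We apply Lemma~\ref{lem:anti} six times, each time with failure probability $1/(600kR^2S^2)$.

The differential in (R1) has two $2\times2$ blocks. Their determinants, and the first $15\times15$ minors of $\mathcal J$ and $\mathcal J'$, are homogeneous polynomials in $b$ of bounded degree. Each has magnitude $\Omega(1)$ at some unit vector. To see this, put suitable distinct monomials in the two tangent coordinates on the relevant shells. These monomials have degree at most $4$, so they lie in $\cP_N$. Lemma~\ref{lem:anti} gives (R1) and (R2).

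For (R3), condition on $b$, which fixes $v_1,\dots,v_4$. Let $e_1,e_2$ be an orthonormal tangent frame at $\omega_0$ and $e_3,e_4$ one at $\omega_0'$, and let $\partial_a$ be the derivative along $e_a$. The eight functions $\omega\mapsto v_a$ and $\omega\mapsto\sqrt3(e_a\cdot\omega)v_a$ are orthonormal in $\cP_N^{\,S}$. Extend them to an orthonormal basis, and let $g_a$ be the entry of $G$ that couples the two functions with index $a$. Condition on all other entries as well. The $g_a$ remain independent standard Gaussians.

The entry $g_a$ contributes $\sqrt3\,\delta g_a(e_a\cdot\omega+e_a\cdot\omega')\,v_av_a^\top$ to $\Cov(Z(\omega),Z(\omega'))$. Hence
\[
q_a(u)=q_a^0(u)+\sqrt3\,\delta g_a\,u_a^2
\]
for fixed forms $q_a^0$. For the first map in (R3), take the minor given by the $16$ monomials $u_iu_a^2$. For the second, take the minor given by the $10$ monomials $u_a^2u_{a'}^2$. As polynomials in the variables $\delta g_a$, these minors have top-degree parts $c\prod_a(\delta g_a)^4$ and $c'\prod_a(\delta g_a)^5$, where $c,c'$ are nonzero absolute constants. Lemma~\ref{lem:anti}, with the unit vector $\frac12(1,1,1,1)$, gives (R3).
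\end{proof}

\subsection{Local Densities}

Assume from now on that $\Sigma$ is regular at $(\omega_0,\omega_0',s,s')$. By (R1), Fact~\ref{fact:sph} and the inverse function theorem, $y=\sT B(m)$ is a coordinate system on a neighborhood $\mathcal U$ of $m_0$. We can take its range to be a ball of radius $1/\kappa$ around $y_0=\sT B(m_0)$, on which the derivatives of the inverse map, up to any fixed order, are at most $\kappa$. In these coordinates the uniform measure has a density $\varrho(y)$ with $1/\kappa\le\varrho\le\kappa$.

Let $h$ be smooth with compact support in this ball, and let $\beta$ be a multi-index in four variables with $|\beta|\le4$. Let $\varphi_{h,\beta}(\mathbf x)$ equal $h(\sT\mathbf x)(\sV\mathbf x)^\beta$ if $\Pi(\mathbf x)\in\mathcal U$, and zero otherwise. This function is smooth on a thin enough neighborhood of $B(M)$, and $\|\varphi_{h,\beta}\|_*\le\kappa\|h\|_{C^6}$. For an admissible $\Lambda$, the Leibniz rule and integration by parts in $y$ give
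\[
\Lambda(\varphi_{h,\beta})=\int h(y)\,\mathcal D[\Lambda,\beta](y)\,dy
\]
for a smooth function $\mathcal D[\Lambda,\beta]$ that depends linearly on $\Lambda$. Its $3$-jet at $y_0$ can be computed in polynomial time from jets of bounded order of the $c_\alpha$ and of $B$. If $\Lambda$ is bounded, then the derivatives of $\mathcal D[\Lambda,\beta]$ of order at most $4$ are at most $\kappa$ on the ball.

\begin{lemma}\label{lem:point}
Let $\Lambda$ be admissible and bounded, and suppose that $|\Lambda(f)|\le\eta\le1/\kappa$ for all monomials $f$ of degree at most $d$. Then the $3$-jet of $\mathcal D[\Lambda,\beta]$ at $y_0$ has norm at most $\kappa\eta^{1/14}$.
\end{lemma}

\begin{proof}
Let $\chi$ be a standard bump function on $\R^4$ with integral $1$, centered at $y_0$ and of radius $r$. For $|\alpha|\le3$ take $h=(-\partial)^\alpha\chi$, so that $\|h\|_{C^6}=O(r^{-13})$. The integral $\int h\,\mathcal D[\Lambda,\beta]$ is within $\kappa r$ of $\partial^\alpha\mathcal D[\Lambda,\beta](y_0)$. By Lemma~\ref{lem:smooth} its magnitude is at most $\kappa\eta r^{-13}$. Take $r=\eta^{1/14}$.
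\end{proof}

We now compute these densities for the true functionals. Put $\tau=\sT\zeta$ and $\nu=\sV\zeta$. Given $m\in\mathcal U$, or equivalently given $y$, these vectors are jointly Gaussian. With all moments conditional on $m$, define
\begin{align*}
Q(y,u)&=\log\varrho(y)+u\cdot\E\nu+\tfrac12u^\top\Cov(\nu)u,\\
c(y,u)&=\E\tau+\Cov(\tau,\nu)u,\qquad\qquad W(y)=\Cov(\tau).
\end{align*}
The numbers that we want are
\begin{equation}\label{eq:want}
\mu_s(\omega_0)=c_1(y_0,0),\qquad\Sigma_{ss'}(\omega_0,\omega_0')=W_{13}(y_0).
\end{equation}
For $i=0,1,2$ form the generating polynomial
\begin{equation}\label{eq:Di}
\mathcal D_i(y,u)=\sum_{|\beta|\le4}\frac{u^\beta}{\beta!}\,\mathcal D[\Lambda_{|\beta|+i},\beta](y).
\end{equation}
From here on, $\partial_a$ means $\partial/\partial y_a$.

\begin{lemma}\label{lem:ident}
Modulo terms of degree at least $5$ in $u$, and modulo functions vanishing to order $4-i$ at $y_0$, the function $\mathcal D_i$ is given by
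\[
\mathcal D_0=e^Q,\qquad
\mathcal D_1=-\sum_a\partial_a\big(c_ae^Q\big),\qquad
\mathcal D_2=\frac12\sum_{a,a'}\partial_a\partial_{a'}\big((W_{aa'}+c_ac_{a'})e^Q\big).
\]
\end{lemma}

\begin{proof}
By definition, $\Lambda_{|\beta|+i}(\varphi_{h,\beta})$ is the coefficient of $\xi^{|\beta|+i}$ in the formal expansion of
\[
\int\E\big[h(y+\xi\tau)\,(\sV B(m)+\xi\nu)^\beta\ \big|\ m\big]\,\varrho(y)\,dy .
\]
Multiply out the second factor. A term with $j$ factors from $\sV B(m)$ carries $i+j$ derivatives of $h$. If $j\ge1$, then after integration by parts it contributes a density that vanishes at $y_0$ to order $5j-(i+j)\ge4-i$. The term with $j=0$ contributes
\[
\sum_{|\alpha|=i}\frac{(-\partial)^\alpha}{\alpha!}\Big(\varrho\,\E[\tau^\alpha\nu^\beta\mid m]\Big).
\]
Multiply by $u^\beta/\beta!$ and sum over $\beta$. The lemma follows from the Gaussian identities
\[
\varrho\,\E[e^{u\cdot\nu}]=e^Q,\qquad\varrho\,\E[\tau e^{u\cdot\nu}]=c\,e^Q,\qquad\varrho\,\E[\tau\tau^\top e^{u\cdot\nu}]=(W+cc^\top)e^Q .\qedhere
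\]
\end{proof}

\subsection{Completing the Analysis of \textsc{Local Reconstruction}}\label{sec:finish}

Write $[F]_j$ for the part of $F$ that is homogeneous of degree $j$ in $u$, and now put $q_a(y,u)=[\partial_aQ]_2$. At $y_0$ these forms are well-conditioned combinations of those in (R3), by (R1). So they satisfy (R3) too.

\medskip\noindent\textsc{Local Reconstruction}
\begin{enumerate}
\item For each $j\le6$, fit a bounded admissible functional $\widehat\Lambda_j$ to the estimates of $\Lambda_j(f)$, over all monomials $f$ of degree at most $d$. This is a least squares problem over a ball.
\item Substitute the $\widehat\Lambda_j$ into \eqref{eq:Di}, and compute the $(3-i)$-jet of $\mathcal D_i$ at $y_0$ for $i=0,1,2$.
\item Obtain the $3$-jet of $Q$ from the terms of $\log\mathcal D_0$ that have degree at most $2$ in $u$.
\item Solve for the $2$-jets of $[c_a]_1$, and then for those of $[c_a]_0$, from
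\begin{align}
\sum_a[c_a]_1\,q_a&=-[\mathcal D_1e^{-Q}]_3,\label{eq:c1}\\
\sum_a[c_a]_0\,q_a&=-[\mathcal D_1e^{-Q}]_2-\sum_a[c_a]_1[\partial_aQ]_1 .\label{eq:c0}
\end{align}
\item Solve for the symmetric matrix $W(y_0)$ from the following equation at $y_0$, and output \eqref{eq:want}:
\begin{equation}\label{eq:W}
\sum_{a,a'}W_{aa'}\,q_aq_{a'}=\Big[e^{-Q}\Big(2\mathcal D_2-\sum_{a,a'}\partial_a\partial_{a'}(c_ac_{a'}e^Q)\Big)\Big]_4 .
\end{equation}
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:local}, part 2]
We first check the equations. By Lemma~\ref{lem:ident}, as $2$-jets and up to degree $4$ in $u$,
\[
-\mathcal D_1e^{-Q}=\sum_a\partial_ac_a+\sum_ac_a\,\partial_aQ .
\]
Here $c$ has degree at most $1$ in $u$, and $Q$ has degree at most $2$. The cubic and quadratic parts of this identity are \eqref{eq:c1} and \eqref{eq:c0}. In the same way, the expression inside the brackets in \eqref{eq:W} is $e^{-Q}\sum\partial_a\partial_{a'}(W_{aa'}e^Q)$. Only the terms $W_{aa'}\,\partial_aQ\,\partial_{a'}Q$ reach degree $4$ in $u$, and this gives \eqref{eq:W}.

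Next suppose that $b$ is known exactly and that the tilted moments have error $\eta$. The true $\Lambda_j$ is feasible in Step 1. So $\widehat\Lambda_j-\Lambda_j$ is admissible, bounded, and at most $\kappa\eta$ on monomials of degree at most $d$. By Lemma~\ref{lem:point}, the jets in Step 2 have error at most $\kappa\eta^{1/14}$.

The remaining steps involve a bounded number of operations on numbers of size at most $\kappa$. The logarithm in Step 3 is stable because $\mathcal D_0(y_0,0)=\varrho(y_0)\ge1/\kappa$. We solve \eqref{eq:c1} and \eqref{eq:c0} by least squares, order by order in $y-y_0$. At each order the unknown Taylor coefficient is multiplied by the forms $q_a(y_0,\cdot)$, and all other terms are already known. The first map in (R3) controls \eqref{eq:c1}. It also controls \eqref{eq:c0}, as one sees by multiplying that equation by $u_1$. The second map in (R3) controls \eqref{eq:W}. Each operation increases the error by at most $\kappa$, so the output has error at most $\kappa\eta^{1/14}$.

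Finally, the procedure is actually run with $\widehat b$ in place of $b$. Lemmas~\ref{lem:smooth}, \ref{lem:point} and~\ref{lem:ident} never use the relation $b=\Cov(Z,Y)$. So we can apply the argument above to the formal experiment $\widehat b+\xi Z$, provided that its hypotheses hold. The moments of this experiment differ from those of $b+\xi Z$ by at most $\kappa\eta$. The spanning property, (R1) and (R2) are lower bounds on the smallest singular values of matrices that are $\kappa$-Lipschitz in $b$, so they hold for $\widehat b$. By (R2), the vectors $v_a$ computed from $\widehat b$ are within $\kappa\eta$ of orthonormal bases of the true kernels. Hence (R3) holds for them as well.
\end{proof}

\section{Heterogeneous Mixtures}\label{sec:mix}

For a mixture, the same coordinate $Y$ also separates the components.

\begin{lemma}\label{lem:mix}
Let $k$ and $d$ be constants. With probability $0.95$ and with $\poly(\kappa/\eta)$ observations and time, we can estimate to error $\eta$, for every component, its weight, its values of $\E Y$ and $\Var Y$, and its tilted moments of order $d$.
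\end{lemma}

\begin{proof}
Let $\alpha_i$ and $\beta_i$ be the mean and variance of $Y$ in component $i$. The vector $(\beta_i)$ is a $\sqrt2\delta$-perturbation of a fixed point. So its entries differ pairwise by at least $1/\kappa$ with probability $0.99$.

We use the theorem of Moitra and Valiant \cite{MV}. For fixed $k$, suppose that a mixture of $k$ Gaussians has weights and pairwise total variation distances at least $\eta'$. Their theorem says that its weights, and its components in total variation, can be learned to error $\eta'$ with probability $0.99$ and with $\poly(1/\eta')$ samples and time. Apply it to the observed value at the origin, after adding an independent standard Gaussian. The component variances lie in $[1,\kappa]$ and are separated, and the noise variance is known. So we obtain all $w_i,\alpha_i,\beta_i$ to error $\eta/\kappa$.

Fix a monomial $f$ of degree at most $d$ and $e\in\{0,1\}$. Applying \eqref{eq:tilt} to each component gives
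\begin{equation}\label{eq:mix}
\E\big[(\omega\cdot\omega')^e\,e^{\lambda Y}f(\zeta)\big]=\sum_{i=1}^k\exp(\alpha_i\lambda+\beta_i\lambda^2/2)\;w_ih_i(\lambda),
\end{equation}
where $h_i$ has degree at most $d$ and its coefficients are tilted moments of component $i$. Any bounded number of Taylor coefficients of the left side can be estimated as in \eqref{eq:raw}, with probability $0.99$. They give linear equations for the $k(d+1)$ coefficients of the polynomials $w_ih_i$.

For distinct $\beta_i$, the entire functions $\lambda^j\exp(\beta_i\lambda^2/2)$ are linearly independent, as their growth rates show. Hence there is a set of $k(d+1)$ Taylor coefficients, depending only on $k$ and $d$, for which the determinant $\Delta(\alpha,\beta)$ of the system satisfies $\Delta(0,\beta)\not\equiv0$. Give each $\alpha_i$ weight $1$ and each $\beta_i$ weight $2$. The coefficient of $\lambda^r$ in $\lambda^j\exp(\alpha_i\lambda+\beta_i\lambda^2/2)$ has weight $r-j$, so $\Delta$ is weighted homogeneous. For every fixed $\alpha$, its part of top degree in $\beta$ is therefore $\Delta(0,\beta)$.

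By Lemma~\ref{lem:anti}, $|\Delta|\ge1/\kappa$ with probability $0.99$. The system has constant size and entries at most $\kappa$, so its inverse has norm at most $\kappa$. Solve it with the estimated $\alpha_i,\beta_i$, and divide by the estimated $w_i$. The same matrix is used for every $f$ and $e$, so the labels of the components are consistent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replace Step 1 of \textsc{Gaussian Reconstruction} by Lemma~\ref{lem:mix}, and run the other steps once for each component. They use the observations only through the tilted moments, so the analysis in Section~\ref{sec:alg} applies. The total failure probability is at most $0.05+k\cdot3/(100k)<0.1$.
\end{proof}

\section{Further Discussion}\label{sec:disc}

\subsection{The Role of Smoothing}

Smoothing makes the marker spanning, it makes the local variances change with the pose in a nondegenerate way, and it separates the components of a mixture. It is needed for our method to have any signal at all when the fluctuations of the molecule preserve its mass exactly. In that case $b$ comes entirely from the perturbation. We do not know whether a worst-case covariance can be recovered efficiently when only the mean is perturbed.

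\subsection{What Remains Open?}

Our number of moments is constant but large, so we do not determine the optimal power of $\sigma$ in the sample complexity. The requirement $S\ge CN^{1+\gamma}$ is slightly stronger than the scaling $S\approx N$ of a cubic grid. The factor of $N$ comes only from Lemma~\ref{lem:witness}, and a shorter list there would lower the requirement directly. We also leave open non-uniform poses, contrast transfer functions, in-plane shifts, and a number of components that grows with the dimension.

\appendix
\section{Anticoncentration of Polynomials}

We use a classical bound on sublevel sets. If $F$ is a monic real polynomial of degree $j\ge1$ in one variable, then $\{x:|F(x)|<r^j\}$ has Lebesgue measure at most $20r$. A proof with this constant is given in \cite[Appendix B]{LM}.

\begin{lemma}\label{lem:anti}
Let $F$ be a real polynomial of degree $j\ge1$ in any number of variables, with top-degree part $F_j$. Let $z^*$ be a unit vector, and let $z$ be a $\delta$-perturbation of any point. Then for all $r>0$,
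\[
\Pr\big[\,|F(z)|<|F_j(z^*)|\,(\delta r)^j\,\big]\le8r .
\]
\end{lemma}

\begin{proof}
We may assume that $F_j(z^*)\ne0$. Condition on the component of the perturbation orthogonal to $z^*$. Then $F(z)$ is a polynomial of degree $j$ in one standard Gaussian variable, with leading coefficient $\delta^jF_j(z^*)$. Apply the bound above, and use that the Gaussian density is less than $0.4$.
\end{proof}

\end{document}
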